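# A dichotomy for the parallel complexity of the DDP backward sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential dynamic programming (DDP) and Pantoja's stagewise Newton procedure have the same leading operation count, and their backward sweeps differ in a single vector. Given the derivatives, the Newton step can be computed in polylogarithmic parallel time. We ask when the DDP sweep can be.

Fix a transition function and an equilibrium at which it has rational derivatives and a controllable linearization, and let quadratic costs vary. If the second derivative of the transition vanishes, or if the state is scalar and that derivative has ridge form, the sweep is in NC. In every other case, finding the sign of one entry of the DDP step is P-complete and needs arithmetic circuits of depth linear in the horizon. This holds with bounded data, convex costs and pivots near the identity.

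For one scalar system, with reduced Hessian near the identity, we show that hardness begins at the value 1/4 of an explicit parameter. We also give almost perfectly conditioned linear-quadratic problems whose DDP step becomes P-complete after a fixed change of state coordinates.

## 1 Introduction

We consider the discrete-time optimal control problem

$$
\min\ \sum_{i=1}^{N-1}L_i(y_i,x_i)+L_N(y_N),\qquad y_{i+1}=T_i(y_i,x_i),\quad y_1\ \text{given},\tag{P}
$$

with states $y_i\in\mathbb R^{n_y}$ and controls $x_i\in\mathbb R^{n_x}$. Eliminating the states leaves an objective $f(x)$, with gradient $g$ and Hessian $H$.

Liao [9] builds dogleg methods for (P) on two local procedures, DDP [11] and the stagewise Newton procedure [13]. He prints them side by side and gives one operation count for both. The backward sweeps differ only in the vector that multiplies the second derivatives of $T_i$, and near a nondegenerate solution they produce nearly the same matrices [3]. Does this one substitution change what the sweep can compute, and for which systems?

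At an equilibrium with rational derivatives and a controllable linearization we give a complete answer (Theorem 2.6). The DDP sweep can evaluate arbitrary Boolean circuits, with two exceptions. One is the case where it coincides with the Newton sweep. The other is a scalar state with ridge dynamics, for which we find an exact parallel algorithm. The main ingredient is Theorem 2.2: as soon as the dynamics have nonzero second derivative, the linearized stages of DDP generate every linear map of positive determinant on the space of quadratic value models. Section 3 shows that the difficulty is present in very well-conditioned problems.

The two procedures are also compared in [10]. Parallel algorithms for the Newton step and the Riccati recursion appear in [19, 14, 6]. The closest work is that of Iacob, Abdulsamad and Särkkä [6], who remark that the extra terms in DDP break the associativity of their operator. Their remark leaves open whether another parallel algorithm exists.

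It is known that nonlinear recurrences can be inherently sequential. Kung [8] introduced the degree argument that we use, recurrent networks can simulate Turing machines [15, 12], and [4] relates parallel evaluation to contraction. Those results do not decide the question for DDP, whose recurrence has a prescribed form and, as we shall see, is sometimes parallelizable without being contractive.

Several techniques are borrowed. The passage from semigroups to Lie algebras follows geometric control [7]. Rescaling a composition of maps to a quadratic shear is familiar from [16]. Computing and then uncomputing in a few registers is in the spirit of [1].

Throughout, $n_x$ and $n_y$ are fixed. A prime denotes the derivative in $(y,x)$, so $T'=(T_y,T_x)$, and $Q\cdot T''$ is the Hessian of $Q^TT$. The class $\mathsf{NC}$ consists of problems solvable in polylogarithmic time with polynomially many processors. No $\mathsf P$-hard problem lies in $\mathsf{NC}$ unless $\mathsf{NC}=\mathsf P$ [5].

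## 2 Analysis of the backward sweep

### 2.1 The sweep and a tractable case

**Procedure 1** [the DDP backward sweep]

Set $P_N=L_N''$ and $Q_N=\nabla L_N$. For $i=N-1,\dots,1$, with all derivatives taken along the current trajectory, compute

$$
\begin{pmatrix}A_i&B_i\\B_i^T&C_i\end{pmatrix}=L_i''+T_i'^TP_{i+1}T_i'+Q_{i+1}\cdot T_i'',\qquad
\binom{E_i}{D_i}=\nabla L_i+T_i'^TQ_{i+1},
$$

$$
\alpha_i=-C_i^{-1}D_i,\quad \beta_i=-C_i^{-1}B_i^T,\quad P_i=A_i+B_i\beta_i,\quad Q_i=E_i+B_i\alpha_i .
$$

We call the $C_i$ *pivots*. The first block of the DDP step is $\alpha_1$, whatever the forward pass does afterwards.

The Newton sweep replaces $Q_{i+1}$ by the costate $G_{i+1}$ in the term $Q_{i+1}\cdot T_i''$. Given the derivatives, the Newton step is in $\mathsf{NC}$: the entries of $g$ and $H$ are sums of matrix products, and matrix inversion is in $\mathsf{NC}$ [2].

**Lemma 2.1** *Let $n_y=1$. Suppose that $T_i'=\sigma_ip_i^T$ and $T_i''=\kappa_ip_ip_i^T$ for scalars $\sigma_i,\kappa_i$ and vectors $p_i$. This holds along every trajectory if $T_i(z)=\psi_i(p_i^Tz)$. If the pivots are nonsingular, then*

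$$
\det C_i\cdot(P_i,Q_i,1)^T=\mathcal M_i\,(P_{i+1},Q_{i+1},1)^T,
$$

*where the $3\times3$ matrix $\mathcal M_i$ depends only on the derivatives at stage $i$. The sweep is therefore a prefix product, of arithmetic depth $O(\log N)$.*

**Proof.** Omitting stage indices, and writing $P,Q$ for the incoming values,

$$
\begin{pmatrix}A&B&E\\B^T&C&D\end{pmatrix}=\begin{pmatrix}L''&\nabla L\end{pmatrix}+p\begin{pmatrix}(\sigma^2P+\kappa Q)p^T&\ \sigma Q\end{pmatrix}.
$$

This is a rank-one update, so every minor is affine in $(P,Q)$. By the Schur formula, $\det C_i$, $P_i\det C_i$ and $Q_i\det C_i$ are minors up to sign. □

For the lower bounds we fix a $C^2$ function $T$ with the following properties.

> **(A)** $T(0,0)=0$, the derivatives $T'$ and $T''$ at the origin are rational, and $(T_y,T_x)$ is controllable.

From now on $T'$ and $T''$ are evaluated at the origin. We number the controls so that the first column of $T_x$ is nonzero.

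An *instance* is a problem (P) with $T_i=T$, $y_1=0$ and rational quadratic costs, at the current control $x=0$. It is *$c$-regular* if

- all cost coefficients and all $\|P_i\|$, $\|Q_i\|$ are at most $c$;
- $C_i\succeq I/c$ for all $i$;
- the first entry of $\alpha_1$ has modulus at least $1/c$.

The *sign problem* asks for the sign of that entry. On $c$-regular instances it is in $\mathsf P$. Indeed, each stage is Lipschitz near the exact sweep with a constant depending only on $c$ and $T$, so $O(N)$ digits suffice.

We call a family of instances *hard* if, for some $c$, its $c$-regular members have two properties:

1. The sign problem is $\mathsf P$-complete under $\mathsf{NC}$ reductions.
2. Every arithmetic circuit whose output has the correct sign on all members of horizon $N$ has depth $\Omega(N)$. The circuit takes the cost coefficients as inputs and may use real constants and binary gates $+,-,\times,/$.

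### 2.2 The group generated by the stages

Let $\mathcal V$ be the space of polynomials in $y$ of degree at most two, modulo constants. We identify $(P,Q)$ with $v(y)=Q^Ty+\frac12y^TPy$. The second-order Taylor polynomial of $v\circ T$ is

$$
\hat v(z)=Q^TT'z+\tfrac12z^TMz,\qquad M=T'^TPT'+Q\cdot T''.
$$

For a quadratic cost $L$, one stage of the sweep sends $v$ to $\min_x(L+\hat v)$, provided its pivot is positive definite.

A *policy* is a pair $\omega=(K,a)$, representing $x=Ky+a$. Define

$$
F_K=T_y+T_xK,\qquad (\Lambda_\omega v)(y)=\hat v(y,Ky+a),\qquad \xi_v(y)=\nabla_x\hat v(y,Ky+a).
$$

We use the convex costs

$$
L(y,x)=\tfrac r2\|x-Ky-a\|^2+h(y),\qquad r>0,\quad h\ \text{linear}.\tag{1}
$$

For these the pivot is $rI+M_{xx}$. Completing the square gives the stage map near $v=0$:

$$
v\mapsto h+\Lambda_\omega v-\tfrac12\xi_v^T(rI+M_{xx})^{-1}\xi_v
=h+\Lambda_\omega v+r^{-1}R_\omega(v)+O(|v|^3),\tag{2}
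$$

where $R_\omega(v)=-\frac12\|\xi_v(\cdot)\|^2\in\mathcal V$. Note that $\Lambda_\omega$ does not depend on $r$ and is affine in $a$.

**Theorem 2.2** *Assume (A) and $T''\ne0$. Then every element of $GL^+(\mathcal V)$, the group of linear maps with positive determinant, is a finite product of maps $\Lambda_\omega$.*

**Proof.** Write $n=n_y$.

*Step 1: every invertible $n\times n$ matrix is a product of matrices $F_K$.* By pole placement [18], there is a $K_0$ for which the eigenvalues of $F_0=F_{K_0}$ are the $n$-th roots of unity. Then $F_0^n=I$. The differential of $(K_1,\dots,K_n)\mapsto F_{K_1}\cdots F_{K_n}$ at $(K_0,\dots,K_0)$ is

$$
\sum_j F_0^{j-1}T_x\,dK_j\,F_0^{n-j},
$$

which is onto by controllability. So the products contain a neighborhood of $I$, and hence $GL_n^+$. Pole placement also gives a $K$ with $\det F_K<0$.

*Step 2: a graded Lie algebra.* Let $\mathcal U$ be the semigroup generated by the $\Lambda_{(K,0)}$ with $F_K$ invertible. Its elements have the form

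$$
(P,Q)\mapsto(F^TPF+\Theta Q,\ F^TQ)
$$

with $\Theta$ linear, and every $F\in GL_n$ occurs. An element $\sigma$ with $F=-I$ satisfies $\sigma^2=I$, and $\sigma U\sigma=U^{-1}$ for every $U$ with $F=I$. Any element of $\mathcal U$ can be multiplied by another to obtain $F=I$, so $\mathcal U$ is a group.

Let $\mathcal S$ be the semigroup generated by all invertible $\Lambda_\omega$, and let $\bar{\mathcal S}$ be its closure in $GL(\mathcal V)$. Then $\mathcal G=\bar{\mathcal S}\cap\bar{\mathcal S}^{-1}$ is a closed subgroup containing $\mathcal U$. Let $\mathfrak g$ be its Lie algebra. For invertible $F_K$ we can write

$$
\Lambda_{(K,ta)}\Lambda_{(K,0)}^{-1}=I+tX_{K,a}.
$$

Since $(I+tX_{K,a}/j)^j\to\exp(tX_{K,a})$ for every real $t$, we have $X_{K,a}\in\mathfrak g$.

Choose $U_2\in\mathcal U$ with $F=2I$. Its eigenspace for the eigenvalue 4 is the space $\mathcal V_2$ of quadratic forms. Its eigenspace for 2 is a complement

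$$
\mathcal V_1=\{Q^T(y+\tfrac12\Gamma(y)):Q\in\mathbb R^n\},
$$

where $\Gamma:\mathbb R^n\to\mathbb R^n$ is homogeneous quadratic. We identify $\mathcal V_1$ with the linear forms through $Q$. Conjugation by $U_2$ splits $\mathfrak g$ as $\mathfrak g_-\oplus\mathfrak g_0\oplus\mathfrak g_+$, where $\mathfrak g_0$ is block diagonal and

$$
\mathfrak g_-\subset\mathrm{Hom}(\mathcal V_2,\mathcal V_1),\qquad \mathfrak g_+\subset\mathrm{Hom}(\mathcal V_1,\mathcal V_2).
$$

For $U\in\mathcal U$, the conjugates $U_2^{-j}UU_2^{j}$ converge to the map $\pi(F)$ that substitutes $Fy$ for $y$ in both summands. Hence $\pi(GL_n)\subset\mathcal G$, and $\mathfrak g_0$ contains every linear vector field acting on both summands.

For $q\in\mathcal V_2$ we have $X_{K,a}q=\partial_eq$, where $e=F_K^{-1}T_xa$. Conjugating by $\pi(GL_n)$ shows that $\mathfrak g_-$ contains every directional derivative $\partial_e$.

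*Step 3: $\mathfrak g_+\ne0$.* Suppose $\mathfrak g_+=0$. Then every $X_{K,a}$ preserves $\mathcal V_1$. For $U\in\mathcal U$, write $U\pi(F)^{-1}=I+X$ with $X\in\mathrm{Hom}(\mathcal V_1,\mathcal V_2)$. Conjugation by $\pi(tI)$ puts $I+tX$ in $\mathcal G$ for all $t\neq0$, so $X\in\mathfrak g_+$ and $X=0$.

Thus $\Lambda_\omega$ preserves $\mathcal V_1$ whenever $F_K$ is invertible, and by continuity for all $\omega$. For $v=Q^T(y+\frac12\Gamma(y))$, with its matrix $M$, this says

$$
(y,Ky)^TM(y,Ky)=Q^TF_K\Gamma(y)+a^T(M_{xy}+M_{xx}K)\Gamma(y)\quad\text{for all }K,a,y.\tag{3}
$$

If $\Gamma=0$, then $M=Q\cdot T''$, and (3) forces $T''=0$, contrary to the hypothesis.

Otherwise choose $y$ with $\Gamma(y)\ne0$ and $Q$ with $T_x^TQ\ne0$. The terms of (3) that are linear in $(K,a)$ give

$$
M_{xy}\Gamma(y)=0,\qquad 2(M_{xy}y)\,y^T=(T_x^TQ)\,\Gamma(y)^T .
$$

The second identity has a nonzero right side. So $M_{xy}y\ne0$, and $\Gamma(y)$ is a nonzero multiple of $y$. This contradicts the first identity.

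*Step 4: $\mathfrak g=\mathfrak{gl}(\mathcal V)$.* The two off-diagonal blocks generate $\mathfrak{sl}(\mathcal V)$, and $\det\pi(tI)$ is not constant. So it suffices to show that $\mathfrak g_+$ and $\mathfrak g_-$ fill their blocks. For $n=1$ this follows from Steps 2 and 3.

Let $n\ge2$. The space $\mathrm{Hom}(\mathcal V_1,\mathcal V_2)$ consists of the quadratic vector fields. As a $GL_n$-module it is the sum of two non-isomorphic irreducibles: the divergence-free fields, and the fields $\ell(y)\sum_jy_j\partial_j$ with $\ell$ linear. Therefore $\mathfrak g_+$ contains at least one of the two.

Suppose it contains the first. The bracket $Y=[\partial_2,\,y_1^2\partial_2]$ is zero on $\mathcal V_1$ and equals $-y_1^2\partial_2^2$ on $\mathcal V_2$. Hence $[Y,\,y_2^2\partial_1]=-2y_1^2\partial_1$ lies in $\mathfrak g_+$, and it has nonzero divergence. So in either case $\mathfrak g_+$ contains the second module, and in particular the map $X:\ell\mapsto y_1\ell$.

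The bracket $[\partial_2,X]$ acts as $y_1\partial_2$ on $\mathcal V_1$ and as $-y_1\partial_2$ on $\mathcal V_2$. Since $\mathfrak g_0$ also contains $y_1\partial_2$ acting on both summands, it contains this field acting on either summand alone. By conjugation it contains $\mathfrak{sl}_n\oplus\mathfrak{sl}_n$, with one copy acting on each summand.

Both summands are absolutely irreducible under $\mathfrak{sl}_n$. So both off-diagonal blocks are irreducible under the direct sum, and the nonzero submodules $\mathfrak g_\pm$ fill them.

*Step 5: removing the closure.* We now know that $\bar{\mathcal S}\supset GL^+(\mathcal V)$. Let $Y_j\subset\mathrm{End}(\mathcal V)$ be the Zariski closure of the products of $j$ maps $\Lambda_\omega$. It is irreducible, being the closure of a polynomial image of a vector space.

The identity is a product of some number $\nu\geq1$ of these maps, so $Y_j\subset Y_{j+\nu}$. Increasing chains of irreducible varieties stabilize, so $\mathcal S$ lies in finitely many $Y_j$. Since $\bar{\mathcal S}$ has interior, one of them is all of $\mathrm{End}(\mathcal V)$. The corresponding product map is then a submersion somewhere, and $\mathcal S$ contains a nonempty open set $O$.

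After shrinking $O$ and multiplying by one of its elements, we may assume $O\subset GL^+(\mathcal V)$. For any $\Xi\in GL^+(\mathcal V)$, the open set $O^{-1}\Xi$ meets $\mathcal S$. Hence $\Xi\in\mathcal S$. □

Theorem 2.2 applies to nonlinear ridge systems too. They are singled out by the quadratic term in (2).

**Lemma 2.3** *Assume (A). Suppose that $n_y\ge2$, or that $n_y=1$ and $T''$ is not a multiple of $T'^TT'$. Then there are $\omega$ and $v_0\neq0$ such that $\Lambda_\omega$ is invertible and $R_\omega(v_0)$ is not a multiple of $\Lambda_\omega v_0$.*

**Proof.** Take $\omega=(K,0)$ with $F=F_K$ invertible.

If $n_y\ge2$, let $v_0=(P,0)$, where $P\succ0$ and $P^{-1}$ is not proportional to $T_xT_x^T$. Then $\Lambda_\omega v_0=(F^TPF,0)$ and $R_\omega(v_0)=(-F^TPT_xT_x^TPF,0)$, and the conclusion follows.

If $n_y=1$, put $z=(1,K)$ and $v_0=(P,1)$, choosing $P$ so that $z^TMz=F^2P+z^TT''z=0$. Then $\Lambda_\omega v_0=(0,F)$, while the first component of $R_\omega(v_0)$ is $-\|(Mz)_x\|^2$.

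If the conclusion fails for this $K$, then $(Mz)_x=0$. Together with $z^TMz=0$ this gives $Mz=0$, so $T''z$ is a multiple of $T'^T$. The vectors $z$ with $F_K\ne0$ span the whole space. Failure for every such $K$ would therefore make the symmetric matrix $T''$ a multiple of $T'^TT'$. □

### 2.3 Computing with the sweep

A *program* acts on two real registers $(u,w)$ by a sequence of instructions

$$
u\leftarrow u+t\ \ (t\in\mathbb Q),\qquad u\leftarrow2^{\pm1}u,\qquad (u,w)\leftarrow(-w,u),\qquad w\leftarrow w+u^2 .
$$

Conjugating by powers of the rotation gives translations and scalings of $w$, and the inverse of the last instruction. We use the $\mathsf P$-complete problem of evaluating a topologically ordered circuit of NOR gates with at most two inputs each [5]. A gate with no inputs has value 1.

**Lemma 2.4** *From such a circuit with $m$ gates one can construct, in $\mathsf{NC}$, a program of length $m^{O(1)}$ with the following behavior. Started at $(0,0)$, it keeps its registers bounded by $2^{m^{O(1)}}$. It ends within $1/10$ of $(1,0)$ if the last gate has value 1, and within $1/10$ of $(-1,0)$ otherwise.*

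**Proof.** *Reduction to polynomials in one variable.* Let $b_k$ be the value of gate $k$ and $t_k\in\{0,1,2\}$ its number of true inputs. Let $a_{kl}$ count the wires from gate $k$ to gate $l$. Put

$$
z_k=\sum_{l\ge k}8^{k-l}\sum_{i<k}a_{il}b_i,\qquad \nu_k=\sum_{l>k}8^{k+1-l}a_{kl}<3 .
$$

Then $z_1=0$, $z_k\in[t_k,t_k+\frac27]$, and $z_{k+1}=8(z_k-t_k)+b_k\nu_k$.

For $j=1,2$, let $S_j(z)$ be the probability that a binomial variable with parameters $\Delta$ and $(z+1)/4$ is at least $\Delta(j+\frac9{14})/4$. This is a polynomial of degree at most $\Delta$. For $t\in\{0,1,2\}$ and $z\in[t-\frac17,t+\frac37]$, Hoeffding's inequality shows that $S_j(z)$ is within $e^{-\Delta/200}$ of the indicator of $t\ge j$. Define

$$
p_k(z)=8\bigl(z-S_1(z)-S_2(z)\bigr)+\nu_k\bigl(1-S_1(z)\bigr)\quad(k<m),\qquad p_m=1-2S_1 .
$$

If the argument is within $1/7$ of $z_k$, then applying $p_k$ multiplies the error by at most 8 and adds at most $19e^{-\Delta/200}$. Choose $\Delta=2^l-1=O(m)$ so that the added error is at most $8^{-m-2}$.

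Now apply $p_1,\dots,p_m$ in turn to 0, each with a further error of at most $8^{-m-2}$. The values stay in $[-3,3]$ and end within $1/100$ of $2b_m-1$.

*Evaluation of $p_k$ by a program.* The map $\mathcal H(u,w)=(-w-u^2,u)$ and its inverse are programs, and they preserve area. Let $\phi$ be the first component of $\mathcal H^l$. Applying $\mathcal H^l$, then $w\leftarrow w+t$, then $\mathcal H^{-l}$ gives

$$
(u,w)\mapsto(u-t\phi_w,\ w+t\phi_u)+O(t^2).\tag{4}
$$

The polynomial $\chi(u)=\phi_u(u,0)$ has degree exactly $\Delta$. Its translates $\chi(u+i)$, $0\le i\le\Delta$, thus form a basis of the polynomials of degree at most $\Delta$. Solving a linear system gives $p_k(u)=\sum_i\lambda_i\chi(u+i)$.

Let $\eta$ be a small power of 2. For each $i$ in turn, apply (4) with $t=\eta\lambda_i$, conjugated by the translation $u\leftarrow u+i$. If initially $|u|\le3$ and $|w|\le\eta^2$, the result is

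$$
\bigl(u+O(\eta),\ \eta\,p_k(u)+O(\eta^2)\bigr).
$$

The implied constants are $2^{m^{O(1)}}$ and independent of $\eta$. This is because there are $O(m)$ maps, each a polynomial of degree $O(m^2)$ with coefficients of polynomial bit length, evaluated at points of size $O(m)$.

Finally apply $(u,w)\leftarrow(w/\eta,-\eta^3u)$. The first register is now $p_k(u)+O(\eta)$, and the second is again at most $\eta^2$ in modulus. A choice $\eta=2^{-m^{O(1)}}$ gives the required accuracy. All parts of the construction are in $\mathsf{NC}$. □

**Lemma 2.5** *Assume (A). Let $\Omega$ be an open set of policies defined by finitely many polynomial inequalities with rational coefficients. Suppose that*

1. *every element of $GL^+(\mathcal V)$ is a product of maps $\Lambda_\omega$ with $\omega\in\Omega$;*
2. *the conclusion of Lemma 2.3 holds for some $\omega_0\in\Omega$.*

*Then for every $\epsilon>0$ the following family is hard. The end costs are $L_N=0$ and $L_1=\frac12\|x\|^2$. The other costs have the form (1), with $\omega_i\in\Omega$, $|r_i-1|\le\epsilon$ and $|h_i|\le\epsilon$. The sweep satisfies $|v_i|\le\epsilon$ for $i\ge2$, where $v_i=(P_i,Q_i)$.*

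**Proof.** Let $u(v)$ be the first entry of $-T_x^TQ$. Choose a rational linear polynomial $e_1$ with $u(e_1)=1$, and write $v=ue_1+z$ with $z\in\ker u$. Since $L_1=\frac12\|x\|^2$,

$$
\text{the first entry of }\alpha_1\text{ equals }u(v_2)+O(|v_2|^2).\tag{5}
$$

A *word* is a finite composition of stage maps (2) with $\omega\in\Omega$ and $h=0$. All weights $r$ equal 1, with one exception below. A word is analytic near 0 and fixes 0. By hypothesis 1, its derivative there can be any element of $GL^+(\mathcal V)$.

*The shear.* Fix words $\Phi_+,\Phi_0,\Phi_-$ with derivatives $(u,z)\mapsto(\lambda u,z)$ for $\lambda=2,1,\frac12$ respectively. Each has an expansion

$$
(u,z)\mapsto\bigl(\lambda u+O(|v|^2),\ \ z+u^2b_\bullet+O(|v||z|+|v|^3)\bigr),\qquad b_\bullet\in\ker u .
$$

Let $\tau=4^{-j}$. We apply $\Phi_-^j\circ\Phi_0\circ\Phi_+^j$ to $\tau V$, where $V=(U,Z)$, $|V|\le\varrho$, $\varrho\ge1$, and $2^{-j}\varrho^6$ is small.

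Let $\sigma_t$ be the product of the first $t$ multipliers $\lambda$. Write the point reached after $t$ factors as $(\tau\sigma_tU_t,\tau Z_t)$, and put $V_t=(U_t,Z_t)$. Then

$$
\begin{aligned}
U_{t+1}&=U_t+O(\tau\sigma_t|V_t|^2),\\
Z_{t+1}&=Z_t+\tau\sigma_t^2U_t^2b_\bullet+O(\tau\sigma_t|V_t|^2+\tau^2\sigma_t^3|V_t|^3).
\end{aligned}
$$

The sums $\sum\tau\sigma_t$ and $\sum\tau^2\sigma_t^3$ are $O(2^{-j})$. The sum of $\tau\sigma_t^2$ over the three phases is $\frac13(1-\tau)$, $1$ and $\frac43(1-\tau)$ respectively. Induction gives $U_t=U+O(2^{-j}\varrho^4)$ and $|V_t|=O(\varrho^2)$. The result, divided by $\tau$, is therefore

$$
V+U^2b+O(2^{-j}\varrho^6),\qquad b=\tfrac13b_++b_0+\tfrac43b_-.\tag{6}
$$

All intermediate points have norm $O(2^{-j}\varrho^2)$.

We can arrange that $b\ne0$. Let $\Lambda=\Lambda_{\omega_0}$, and form $\Phi_0$ from the following, in this order:

- a word with derivative $\Xi$, where $\Xi e_1=v_0$;
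- two stages with policy $\omega_0$;
- a word with derivative $(\Lambda^2\Xi)^{-1}$.

Give the first of the two middle stages the weight $r$. By (2), the only part of the quadratic term of $\Phi_0$ at $e_1$ that depends on $r$ is $r^{-1}(\Lambda\Xi)^{-1}R_{\omega_0}(v_0)$. By hypothesis 2 this is not a multiple of $e_1$. So $b$ varies with $r$, and $b\ne0$ for some rational $r$ close to 1.

*Simulation.* Complete $e_2=b$ to a basis of $\ker u$. Use the coordinates along $e_1,e_2$ as the registers $(u,w)$, and let instructions fix the remaining coordinates $\zeta$.

At scale $\tau$, the nonlinear instruction is given by (6). The linear instructions are fixed words. A translation is $\Phi_0$ with $h=\tau te_1$ in its last stage. Each instruction thus takes $O(j)$ stages and has error $O(2^{-j}\varrho^6)$ on the ball of radius $\varrho$.

Take the program of Lemma 2.4, of length $\ell$, and choose $\varrho=2^{m^{O(1)}}$ to exceed its register sizes by at least 1. Its instructions are $O(\varrho)$-Lipschitz on that ball, so the accumulated error is at most $2^{-j}\varrho^6\,O(\varrho)^\ell$. With $j=m^{O(1)}$, the final point is $\tau V$, where $V$ is within $1/4$ of $\pm e_1$.

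Now apply $\Phi_+$ a further $k$ times, where $\tau2^k=\eta_0$ is a small fixed power of 2. Writing the iterates as $\tau2^tV_t$, we have

$$
V_{t+1}=\mathrm{diag}(1,\tfrac12I)\,V_t+O(\tau2^t|V_t|^2).
$$

These errors sum to $O(\eta_0)$. By (5), the first entry of $\alpha_1$ has the sign of the program's output and modulus at least $\eta_0/4$. For small $\eta_0$ and large $j$, the bounds in the statement hold and the instance is $c$-regular for a fixed $c$.

Apart from the $h_i$, all parameters come from a fixed finite list. We can take $\omega_0$ and $v_0$ rational, because hypothesis 2 is an open condition. The remaining parameters can be taken real algebraic, because each word solves a nonempty semialgebraic system with algebraic coefficients. Fixed algebraic numbers can be approximated in $\mathsf{NC}$. The stages are uniformly Lipschitz in the point and the parameters, so rounding to $O(N)$ digits preserves our conclusions. This proves $\mathsf P$-hardness.

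*Depth.* Follow the shear by a word with derivative $(u,w,\zeta)\mapsto(-w,u/16,\zeta/16)$, and then by a translation by 5. For a large fixed $j$ this is a fixed block of stages. At scale $\tau$ it approximates

$$
(u,w,\zeta)\mapsto(5-u^2-w,\ u/16,\ \zeta/16)
$$

to within $1/4$ in each coordinate on the box $|u|\le3$, $|w|\le\frac12$, $\|\zeta\|_\infty\le\frac12$.

The block keeps $w$ and $\zeta$ within their bounds. It sends points with $u=\pm3$ to $u<-3$, and points with $u=0$ to $u>3$. So any arc in the box joining the faces $u=\pm3$ contains two disjoint subarcs whose images lie in the box and again join those faces.

Begin the sweep with padding stages that keep $v=0$, followed by a stage with $h=\tau te_1$, $t\in[-3,3]$. Then apply $k=\Omega(N)$ blocks and finish with $L_1$. We obtain $2^k$ disjoint intervals of $t$. At the two ends of each, the instances are regular and, by (5), have opposite signs. Rounding to rational data preserves this.

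With the other inputs fixed, a circuit of depth $\delta$ computes a rational function of $t$ whose numerator and denominator have degree at most $2^\delta$ [8]. Their product has a zero in each interval, so $\delta\ge k-1$. □

### 2.4 The dichotomy

**Theorem 2.6** *Assume (A).*

(a) *Suppose that $T''=0$, or that $n_y=1$ and $T''$ is a multiple of $T'^TT'$. Then the whole backward sweep can be computed exactly in $\mathsf{NC}$ on instances with positive definite pivots.*

(b) *In every other case, and for every $\epsilon>0$, the instances with convex costs and $\|C_i-I\|\le\epsilon$ for all $i$ form a hard family. That is, for some $c$, the sign problem on its $c$-regular members is $\mathsf P$-complete and needs arithmetic depth $\Omega(N)$.*

**Proof.** The scalar case of (a) is Lemma 2.1. If $T''=0$, then $(P_i,Q_i)$ is the value function of the linear-quadratic problem on stages $i,\dots,N$. The Hessian of that problem in its controls is positive definite because its pivots are. So all the $(P_i,Q_i)$ can be computed in parallel by matrix inversion [2], and they determine the rest of the sweep.

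For (b), apply Lemma 2.5 with $\Omega$ the set of all policies. Its hypotheses are Theorem 2.2 and Lemma 2.3. The pivots are $r_iI+O(|v_{i+1}|)$. □

**Remark 1.** The pivots in (b) are positive definite and above the shift threshold $0.01$ used in [9], once $\epsilon$ is small. So the lower bounds apply to the trial steps of both Dogleg-DDP1 and Dogleg-DDP2.

**Remark 2.** A prefix computation on objects of bounded size, with a fixed rational operation, has depth $O(\log N)$. In case (b), an arithmetic algorithm built from such scans and bounded-depth stagewise operations needs $\Omega(N/\log N)$ rounds. This bound is unconditional.

## 3 A threshold for well-conditioned problems

Theorem 2.6 makes no claim about $H$. We now control $H$ as well, for the scalar system

$$
T(y,x)=x+\psi(y),\qquad \psi(y)=1-\cos y .
$$

Let $l_i,G_i,r_i,s_i,q_i$ be the derivatives of $L_i$ at the origin with respect to $x$, $y$, $xx$, $xy$, $yy$. Since $T_y=0$, the number $G_i$ is the costate. The Hessian is tridiagonal, and

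$$
g_i=l_i+G_{i+1},\qquad H_{ii}=r_i+q_{i+1}+G_{i+2},\qquad H_{i-1,i}=s_i,\tag{7}
$$

with $G_{N+1}=0$. Procedure 1 gives $Q_i=G_i+s_i\alpha_i$ and $P_i=q_i+Q_{i+1}-s_i^2/C_i$. Hence

$$
C_i=H_{ii}-\frac{s_{i+1}^2}{C_{i+1}}+s_{i+2}\alpha_{i+2},\qquad
\alpha_i=-\frac{g_i+s_{i+1}\alpha_{i+1}}{C_i},\tag{8}
$$

where terms with index at least $N$ are omitted. The Newton sweep is (8) without the term $s_{i+2}\alpha_{i+2}$.

Let $\mathcal C(\epsilon,\theta)$ be the family of instances satisfying

$$
|H_{ii}-1|\le\epsilon,\qquad |H_{i-1,i}|\le\epsilon,\qquad |H_{i-1,i}\,g_i|\le\theta .
$$

All its members have $\|H-I\|\le3\epsilon$.

**Theorem 3.1**

(a) *If $0<\theta<1/4$, there are $\epsilon>0$ and $\lambda<1$ such that every instance in $\mathcal C(\epsilon,\theta)$ has $C_i>1/2$ for all $i$. Starting (8) at index $i+k$ changes $C_i$ by $O(\lambda^k)$ and $\alpha_i$ by $O(\lambda^k(1+|g_i|))$. So these quantities can be approximated in parallel, in arithmetic depth independent of $N$.*

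(b) *If $\theta>1/4$, then $\mathcal C(\epsilon,\theta)$ is hard for every $\epsilon>0$.*

**Proof.** (a) Choose $\mu<1/2$ with $\mu(1-\mu)>\theta$, and put $\delta_i=s_i\alpha_i$. For small $\epsilon$, backward induction in (8) gives

$$
C_i\ge1-\mu-2\epsilon>\tfrac12,\qquad |\delta_i|\le\frac{\theta+\epsilon\mu}{1-\mu-2\epsilon}\le\mu .
$$

The same bounds hold for the truncated recursion, and both sets of pivots are at most 2. The differences between the two recursions satisfy

$$
|\Delta C_i|\le4\epsilon^2|\Delta C_{i+1}|+|\Delta\delta_{i+2}|,\qquad
|\Delta\delta_i|\le2\epsilon|\Delta\delta_{i+1}|+2\mu|\Delta C_i| .
$$

With $d_i=\max(2\mu|\Delta C_i|,|\Delta\delta_i|)$, it follows that

$$
d_i\le(2\mu+2\epsilon+4\epsilon^2)\max(d_{i+1},d_{i+2}).
$$

The factor is less than 1 for small $\epsilon$. The bound for $\alpha_i$ then follows from (8).

(b) For the policy $(k,a)$, put $\gamma=ka$. In the coordinates $(P,Q)$,

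$$
\Lambda_{(k,a)}=\begin{pmatrix}k^2&1\\\gamma&k\end{pmatrix}.
$$

Let $\Omega=\{0<|k|<\epsilon',\ |\gamma-1|<\epsilon'\}$ for a small rational $\epsilon'$. We check the hypotheses of Lemma 2.5.

Regard the product of two such matrices as a function of $(k_1,\gamma_1,k_2,\gamma_2)$. At $(0,1,0,1)$ it equals $I$, and its differential there is

$$
\begin{pmatrix}d\gamma_2&dk_2\\dk_1&d\gamma_1\end{pmatrix}.
$$

So products of two maps from $\Omega$ contain an open dense subset $O$ of a neighborhood of $I$. For $\Xi$ close to $I$, the sets $O$ and $\Xi O^{-1}$ intersect. Hence products of four maps contain a neighborhood of $I$, which gives hypothesis 1.

For $v_0=(1,1)$ we have $\Lambda_\omega v_0=(k^2+1,\gamma+k)$ and $R_\omega(v_0)=-(k^2,\gamma+k)$. Also $\det\Lambda_\omega=k^3-\gamma\ne0$. This gives hypothesis 2.

Apply Lemma 2.5 with tolerance $\epsilon'$. For costs of the form (1),

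$$
l_i=-r_ia_i,\qquad G_i=r_i\gamma_i+h_i',\qquad s_i=-r_ik_i,\qquad q_i=r_ik_i^2,
$$

and so $s_ig_i=r_i^2\gamma_i+O(\epsilon')$.

Halve all costs, which leaves every $\alpha_i$ unchanged. Now $r_i$ and $G_i$ are $\frac12+O(\epsilon')$ for $2\le i<N$, and $r_1=\frac12$. By (7), $H_{ii}=1+O(\epsilon')$ except at the last two stages, and $s_ig_i=\frac14+O(\epsilon')$.

To repair the last two entries, append a fixed number of stages of the form (1) at the terminal end. Give them $h=0$, $k=\epsilon'$ and $\gamma=(1-r)/r$, with weights $r$ rising from $\frac12$ to 1 in steps of at most $\epsilon'$. These stages keep $v=0$, so the rest of the sweep is unaffected. On them $G_i=1-r_i$ and

$$
s_ig_i=r_i(1-r_i)+O(\epsilon')\le\tfrac14+O(\epsilon').
$$

By (7), $H_{ii}=1+O(\epsilon')$ now holds for every $i$. For small $\epsilon'$ the instances lie in $\mathcal C(\epsilon,\theta)$. □

The constant $1/4$ has the same origin as in Worpitzky's theorem on continued fractions [17]. It is the value of $\theta$ at which the two fixed points of $C\mapsto1-\theta/C$ merge.

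The next result shows that a choice of coordinates alone can cause the hardness.

**Corollary 3.2** *Fix $0<\epsilon<1$. Consider linear-quadratic problems with the dynamics*

$$
\xi^1_{i+1}=x_i,\qquad \xi^2_{i+1}=\xi^1_i,\qquad \xi_1=0,
$$

*and with $\|H-I\|\le\epsilon$. Newton's method solves each of them in one step, computable in $\mathsf{NC}$. If DDP is run from $x=0$ in the state coordinates*

$$
y^1=\xi^1+1-\cos\xi^2,\qquad y^2=\xi^2,
$$

*then, for some $c$, its sign problem on $c$-regular problems is $\mathsf P$-complete.*

**Proof.** Given an instance in $\mathcal C(\epsilon/3,1)$, use the costs

$$
l_ix+G_i\bigl(\xi^1+\tfrac12(\xi^2)^2\bigr)+\tfrac12r_ix^2+s_ix\xi^1+\tfrac12q_i(\xi^1)^2 .
$$

Then $f$ is quadratic, with gradient at $0$ and Hessian given by (7).

In the new coordinates the first component of the transition is $x+\psi(y^1-\psi(y^2))$. To second order, this component and the costs do not involve $y^2$ and agree with those of the scalar instance. By backward induction no $v_i$ involves $y^2$, and the two sweeps coincide. Now apply Theorem 3.1(b). □

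Dogleg-DDP2 chooses its direction by testing whether all the DDP pivots are positive definite. For the Newton sweep the same test decides whether $H\succ0$.

**Corollary 3.3** *For $T(y,x)=x+1-\cos y$, deciding whether all DDP pivots are positive is $\mathsf P$-hard, even when $\frac13I\preceq H\preceq\frac43I$.*

**Proof.** Take the instances constructed in Theorem 3.1(b), with $\epsilon$ small. Their first cost is $x^2/4$, so $P_1=Q_2=-u(v_2)$. The sign of this number encodes the value of the circuit.

Insert a stage with zero cost before stage 1. Its pivot is $P_1$, and all the other pivots remain positive. By (7), the new stage adds to $H$ an uncoupled diagonal entry $G_2=\frac12+O(\epsilon')$. □

## 4 Concluding remarks

Equal operation counts conceal a large difference between the two local procedures. The Newton sweep is linear algebra. At a controllable equilibrium with nonzero second derivative, the DDP sweep is a general sequential computation, unless the state is scalar and the second derivative has ridge form. Of the three dogleg variants in [9], only Dogleg-NT has a trial step that is always in $\mathsf{NC}$ given the derivatives, assuming $\mathsf{NC}\ne\mathsf P$.

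These are worst-case statements about one step of second-order DDP. They do not show that (P) is hard to solve, and they do not apply to Gauss–Newton variants, which drop $T''$. For the system of Section 3, part (a) of Theorem 3.1 shows that the difficulty disappears when $H$ is near $I$ and the gradient is small.

We have not classified uncontrollable systems or treated the boundary value $\theta=1/4$. It would also be useful to find the corresponding threshold for a general transition function.
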